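# AN ACCELERATED EXTRAGRADIENT METHOD WITH CURVED FEASIBLE SETS FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES WITH NONVANISHING OPERATORS

Claude

*Autonomous unpublished manuscript*

*Convergence theorems for quasi-monotone variational inequalities often assume that the operator has no zero on the feasible set. We show that a quantitative form of this assumption changes the complexity of the problem. Let the operator be quasi-monotone and Lipschitz continuous on a real Hilbert space, let its norm be bounded away from zero on bounded parts of the feasible set, and let a Minty solution exist. Given bounds on the constants involved, our method reaches residual $\varepsilon$ with $O(1/\varepsilon)$ operator evaluations. The known bound is $O(1/\varepsilon^2)$, and the order $1/\varepsilon$ is optimal for deterministic methods even in the monotone case. The method leaves the operator unchanged and adds curvature to the feasible set. For the residual relative to the norm of the operator, we determine the dimension-free deterministic evaluation complexity in all parameters, up to logarithmic factors independent of the accuracy. We also prove that the Minty condition alone does not allow this acceleration.*

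**Keywords:** variational inequality, quasi-monotone operator, extragradient method, acceleration, oracle complexity

**MSC2020:** 47H05, 47J20, 65K15, 68Q25, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality problem (VIP) asks for $x^*\in C$ with

$$\langle Fx^*,y-x^*\rangle\ge0,\quad\forall y\in C.$$

We write $S_D$ for the set of Minty solutions, that is, of points $x^*\in C$ with $\langle Fy,y-x^*\rangle\ge0$ for all $y\in C$. The accuracy of $z\in C$ is measured by

$$\operatorname{res}(z)=\operatorname{dist}(0,Fz+N_C(z)),$$

where $N_C$ is the normal cone. This quantity is at least the natural residual $\|z-P_C(z-Fz)\|$.

Many algorithms for the VIP descend from Korpelevich's extragradient method [10],

$$\begin{cases}y_n=P_C(x_n-hFx_n),\\ x_{n+1}=P_C(x_n-hFy_n).\end{cases}$$

Censor et al. [6] replaced its second projection by a projection onto a half-space. To gain speed, Yao et al. [17] added two inertial steps, and Arzuka et al. [3] used a conjugate gradient-type direction.

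Zhang, Yu and Yao [19] combined these devices. Their weak convergence theorem, in the line of Liu and Yang [12], concerns a quasi-monotone Lipschitz operator with $S_D\neq\emptyset$ such that

$$Fy\ne0\ \ \forall y\in C,\qquad \|Fz\|\le\liminf_{n\to\infty}\|Fx_n\|\ \text{ whenever }C\ni x_n\rightharpoonup z.\tag{1}$$

They observe a speed-up numerically, but give no rate.

For monotone operators, acceleration is well understood. Anchoring and momentum reduce the cost of reaching $\operatorname{res}\le\varepsilon$ from $O(\varepsilon^{-2})$ to the optimal $O(\varepsilon^{-1})$ evaluations (see [8, 14, 15, 18]). Anchoring is closely tied to the regularized operator $F+\nu I$, which need not be quasi-monotone when $F$ is.

For nonmonotone operators, Dang and Lan [7] proved the bound $O(\varepsilon^{-2})$ under the Minty condition. Rates for quasi-monotone problems are also studied in [16]. In $\mathbb R^d$, Anagnostides et al. [2] obtained a bound polynomial in $d$ and $\log(1/\varepsilon)$. To our knowledge, no dimension-free bound of lower order than $\varepsilon^{-2}$ has been published under the hypotheses of [19].

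Motivated by [19], we ask whether acceleration is possible under those hypotheses. We show that it is, and that the reason is condition (1), which in [19] serves only to identify cluster points.

Suppose that a Minty solution lies within distance $\rho$ of the starting point. Suppose also that, near the relevant part of $C$, the operator is quasi-monotone and nonzero, with $\Lambda$-Lipschitz direction $F/\|F\|$. Put $M=\Lambda\rho\ge1$ and let $0<\theta\le1/2$. We prove the following.

- A point with $\operatorname{res}(z)\le\theta\|Fz\|$ can be found with $M/\theta+M^2$ evaluations, up to a factor $O(\ln^2(4M))$. The number of projections onto $C$ is $M/\theta$ up to logarithmic factors (Theorem 4.1).
- Under the hypotheses of [19], $O(1/\varepsilon)$ evaluations give $\operatorname{res}(z)\le\varepsilon$ (Theorem 4.2).
- In infinite dimension, deterministic methods need both terms $M/\theta$ and $M^2$, the second up to a logarithmic factor. Without quasi-monotonicity they need $(M/\theta)^2$ evaluations, again up to a logarithmic factor (Theorem 5.1).

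The idea is to replace $C$ by the strongly convex set

$$\{x:\ \operatorname{dist}(x,C)+\kappa(\|x-x_0\|^2-c)\le0\}.$$

This preserves quasi-monotonicity. Since $F$ does not vanish, it presses the iterates against the curved boundary, and they converge linearly. The solution on this set is Hölder continuous in $c$, so a bisection can place it just outside $C$, where it nearly solves the original problem.

For minimization, linear convergence on a given strongly convex set with a nonvanishing gradient goes back to Levitin and Polyak [11]. The last stage of our method adapts the recursive regularization of Allen-Zhu [1] from objectives to sets.

## 2. Preliminaries

Throughout, $\mathbb B$ is the closed unit ball and $d_C(x)=\|x-P_Cx\|$. Constants in $O(\cdot)$ are absolute unless a problem has been fixed.

**Definition 2.1.** *The operator $F$ is quasi-monotone on $U\subset H$ if*

$$\langle Fx,y-x\rangle>0\ \Rightarrow\ \langle Fy,y-x\rangle\ge0,\quad\forall x,y\in U.$$

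Equivalently, at least one of $\langle Fx,y-x\rangle$ and $\langle Fy,x-y\rangle$ is nonpositive. The property is preserved when $F$ is multiplied by a positive function.

**Lemma 2.1** ([5])**.** *The following statements hold.*

(i) *The maps $P_C$ and $I-P_C$, and all proximal maps of continuous convex functions, are nonexpansive.*

(ii) *$\partial d_C(x)=\{(x-P_Cx)/d_C(x)\}$ for $x\notin C$, and $\partial d_C(x)=N_C(x)\cap\mathbb B$ for $x\in C$.*

(iii) *The point $\operatorname{prox}_{td_C}(x)$ is obtained by moving $x$ towards $P_Cx$ by the distance $\min\{t,d_C(x)\}$.*

(iv) *If $g$ is convex and continuous, $\inf g<0$ and $g(u)=0$, then the normal cone of $\{g\le0\}$ at $u$ is $\mathbb R_+\partial g(u)$.*

**Lemma 2.2** ([9])**.** *Let $K\subset H$ be nonempty, and let $Q(y)$, $y\in K$, be weakly compact sets. If $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iQ(y_i)$ for every finite subset of $K$, then the sets $Q(y)$ have a common point.*

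The next lemma follows the argument of Aussel and Hadjisavvas [4].

**Lemma 2.3.** *Let $A$ be continuous, quasi-monotone and nonzero on an open set $U$. Let $K\subset U$ be nonempty, bounded, closed and convex. Then there is $u\in K$ with $\langle Ay,y-u\rangle\ge0$ for all $y\in K$. Every such $u$ satisfies $-Au\in N_K(u)$.*

*Proof.* Put $Q(y)=\{x\in K:\langle Ay,x-y\rangle\le0\}$. Suppose that $x\in\operatorname{conv}\{y_i\}$ lies in no $Q(y_i)$. For small $t>0$, the point $x'=x-tAx$ lies in $U$ and satisfies $\langle Ay_i,x'-y_i\rangle>0$ for all $i$. Hence $\langle Ax',x'-y_i\rangle\ge0$, and a convex combination gives $\langle Ax',x'-x\rangle\ge0$. Thus $\langle Ax',Ax\rangle\le0$, which is false for small $t$.

Lemma 2.2 now yields $u$. For the last claim, use the point $u+t(y-u)$ in place of $y$ and let $t\downarrow0$. □

## 3. Proposed Algorithm

Fix $x_0\in C$, a radius $\rho>0$ and a tolerance $\theta\in(0,1/2]$. Put

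$$U=\{x\in H:\ \|x-x_0\|<3\rho,\ d_C(x)<\theta\rho\}.$$

**Assumption 3.1.**

(A1) The set $C$ is closed and convex.

(A2) The operator $F$ is quasi-monotone on $U$.

(A3) The operator $F$ has no zero in $U$, and $A=F/\|F\|$ is $\Lambda$-Lipschitz on $U$, where $M:=\Lambda\rho\ge1$.

(A4) Some $x^*\in S_D$ satisfies $\|x^*-x_0\|\le\rho$.

Replacing $C$ by $(C-x_0)/\rho$ and $F$ by $F(x_0+\rho\,\cdot)$ changes neither residuals nor $M$. In the algorithms and proofs we therefore take $x_0=0$ and $\rho=1$. Note that then $\|P_Cx\|\le\|x\|$.

Choose $\omega\in(0,1/(4M)]$; the default is $\omega=1/(4M)$. Let $J$ be the least integer with $2^{-J}/16\le\theta/10$. For $0\le j\le J$, set

$$h=\frac1{2M},\qquad\kappa_j=\frac{2^{j-J}}{16},\qquad\zeta_j=\frac{\omega}{2^{11}4^j},\qquad\gamma=\frac{\kappa_0\omega^2}{288}.\tag{2}$$

Thus $\theta/20<\kappa_0\le\theta/10$.

**Definition 3.1.** *A model of curvature $\kappa\in(0,1/16]$ is a function*

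$$g(x)=d_C(x)+\kappa\|x-a\|^2-b,\qquad a\in2\mathbb B,\ b\in\mathbb R,$$

*such that $\min g\le-\gamma$ and $K_g:=\{g\le0\}\subset U\cap2\mathbb B$.*

We need an approximate projection $\Pi$ onto $K_g$, with tolerance $\eta\in(0,1)$, that uses only $P_C$. For $w\in3\mathbb B$ and $\mu\ge0$, let

$$y(\mu)=\operatorname{prox}_{\mu g}(w)=\operatorname{prox}_{td_C}\Big(\frac{w+2\kappa\mu a}{1+2\kappa\mu}\Big),\qquad t=\frac\mu{1+2\kappa\mu}.\tag{3}$$

By Lemma 2.1(iii), one projection onto $C$ gives both $y(\mu)$ and $g(y(\mu))$.

If $g(w)\le0$, put $\Pi w=w$. Otherwise bisect $[0,\bar\mu]$, where $\bar\mu=13/\gamma$, keeping $g(y(\mu_-))>0\ge g(y(\mu_+))$. Stop when $\mu_+-\mu_-\le\eta/(4\bar\mu)$, and put $\Pi w=y(\mu_+)$.

**Algorithm 3.1** ($\operatorname{Solve}(g,p,R,\zeta)$)**.** The input is a model $g$ of curvature $\kappa$, a point $p\in2\mathbb B$ and numbers $0<\zeta\le R\le2$. Set

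$$\eta=\kappa h\zeta^2/1024,\qquad x=\Pi p,\qquad r=2R^2.$$

While $r>\zeta^2$, perform the applicable step below and then replace $r$ by $(1-\kappa h/256)r$.

(a) If $\kappa r<8h$, compute

$$\begin{cases}y=\Pi(x-hAx),\\ x\leftarrow\Pi(x-hAy).\end{cases}\tag{4}$$

(b) If $\kappa r\ge8h$ and $g(x)<-\kappa r/2$, perform (4) exactly $\lfloor\kappa r/(4h)\rfloor$ times, with $\Pi$ omitted.

(c) If $\kappa r\ge8h$ and $g(x)\ge-\kappa r/2$, take $v\in\partial g(x)$ and set $x\leftarrow\Pi(x-hv)$.

Return $x$.

**Algorithm 3.2.** Set $c_-=0$ and $c_+=4$.

*Step 1.* Put $c=(c_-+c_+)/2$ and compute

$$g^c(x)=d_C(x)+\kappa_0(\|x\|^2-c),\qquad p=\operatorname{Solve}(g^c,0,2,\zeta_0).$$

If $c-\|p\|^2<\omega/2$, set $c_-=c$ and repeat Step 1. If $c-\|p\|^2>3\omega/2$, set $c_+=c$ and repeat Step 1. Otherwise set $g_0=g^c$ and $p_0=p$.

*Step 2.* For $j=0,\dots,J-1$, compute

$$\begin{cases}g_{j+1}=g_j+\kappa_j\|\cdot-p_j\|^2,\\ p_{j+1}=\operatorname{Solve}(g_{j+1},p_j,2\zeta_j,\zeta_{j+1}).\end{cases}$$

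*Step 3.* Return $z=P_Cp_J$.

**Remark 3.1.** *Step (a) is the extragradient method on the curved set. Steps (b) and (c) serve only to save projections. The operator is evaluated slightly outside $C$, which is why (A2) and (A3) are imposed on $U$.*

## 4. Convergence Analysis

Assumption 3.1 is in force in all the lemmas of this section. The subgradients of a model have norm at most $1+10\kappa\le2$ on $3\mathbb B$. Moreover,

$$g(q)\ge g(y)+\langle v,q-y\rangle+\kappa\|q-y\|^2,\quad\forall q,y\in H,\ v\in\partial g(y).\tag{5}$$

**Lemma 4.1.** *Every model $g$ has a unique point $u\in K_g$, called its solution, with*

$$\langle Ay,y-u\rangle\ge0,\quad\forall y\in K_g.\tag{6}$$

*It satisfies $g(u)=0$ and $Au=-v/\|v\|$ for some nonzero $v\in\partial g(u)$. If $g'\ge g$ is a model with curvature $\kappa'$ and solution $u'$, then*

$$\kappa'\|u-u'\|^2\le g'(u).\tag{7}$$

*Proof.* Lemma 2.3 gives a point $u$ satisfying (6), and $-Au$ is a unit normal to $K_g$ at any such point. Hence $g(u)=0$, and Lemma 2.1(iv) gives $v$.

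Let $u',v'$ be chosen in the same way for $g'$. Since $u'\in K_g$, inequality (6) gives $\langle v',u-u'\rangle\ge0$. Now (5), applied to $g'$ at $u'$, gives (7). Taking $g'=g$ proves uniqueness. □

**Lemma 4.2.** *For $w\in3\mathbb B$, the point $y=\Pi w$ lies in $K_g$ and is computed with $O(\ln(1/(\gamma\eta)))$ projections onto $C$. For every $q\in K_g$,*

$$\langle w-y,q-y\rangle\le\eta-\frac\kappa2\|w-y\|\,\|q-y\|^2.\tag{8}$$

*In particular, $\|y-q\|^2\le\|w-q\|^2+2\eta$.*

*Proof.* We may assume $g(w)>0$. By (3), every $y(\mu)$ lies in $3\mathbb B$. Comparing $y(\mu)$ with the minimizer of $g$, which lies in $2\mathbb B$, gives $\mu g(y(\mu))\le-\mu\gamma+25/2$. Hence $g(y(\bar\mu))\le0$, and the bisection is well defined and has the stated length.

Write $w=y(\mu)+\mu v$ with $v\in\partial g(y(\mu))$. Since $y(\mu)=\operatorname{prox}_{\mu'g}(y(\mu)+\mu'v)$, nonexpansiveness gives $\|y(\mu)-y(\mu')\|\le2|\mu-\mu'|$. Thus $\mu\mapsto g(y(\mu))$ is $4$-Lipschitz, and at termination $-\mu_+g(y)\le\eta$. By (5),

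$$\langle w-y,q-y\rangle\le\mu_+\big(g(q)-g(y)-\kappa\|q-y\|^2\big)\le\eta-\mu_+\kappa\|q-y\|^2.$$

Since $\|w-y\|\le2\mu_+$, this proves (8). The last claim follows by expanding $\|w-q\|^2$. □

**Lemma 4.3.** *Let $u$ be the solution of $g$, and suppose that $\|p-u\|\le R$. Then $\operatorname{Solve}(g,p,R,\zeta)$ evaluates $F$ only in $K_g$ and returns $x\in K_g$ with $\|x-u\|\le\zeta$. It makes*

$$n=O\Big(\frac M\kappa\ln\frac{2R}\zeta\Big)$$

*passes through its loop, with $O(n+M^2R^2)$ evaluations of $F$ and $O(n\ln(1/(\gamma\eta)))$ projections onto $C$.*

*Proof.* We show by induction that $x\in K_g$ and $\|x-u\|^2\le r$. This holds initially by Lemma 4.2. Inside the loop we have $4\eta\le\kappa hr/256$. It is therefore enough to show that each pass ends at a point $x_+\in K_g$ with

$$\|x_+-u\|^2\le(1-\kappa h/128)r+4\eta.\tag{9}$$

*Case (a).* Put $\alpha=\|x-hAy-x_+\|$ and $\beta=\|x-x_+\|$. Since $\|Ay\|=1$,

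$$\alpha+\beta\ge h.\tag{10}$$

From (8) and (6),

$$\begin{aligned}\langle x-hAy-x_+,u-x_+\rangle&\le\eta-\tfrac12\kappa\alpha\|x_+-u\|^2,\\ \langle x-hAx-y,x_+-y\rangle&\le\eta,\\ h\langle Ay,u-y\rangle&\le0.\end{aligned}$$

We add these inequalities, multiply by two and use $h\|Ax-Ay\|\le\frac12\|x-y\|$. This gives

$$(1+\kappa\alpha)\|x_+-u\|^2\le\|x-u\|^2-\tfrac12\|x-y\|^2-\tfrac12\|x_+-y\|^2+4\eta.\tag{11}$$

The right side is at most $r-\beta^2/4+4\eta$. If $\alpha\ge h/2$, then (9) follows from $(1+\kappa h/2)^{-1}\le1-\kappa h/4$. Otherwise $\beta\ge h/2$ by (10). Then $\beta^2/4\ge h^2/16\ge\kappa hr/128$, and (9) follows again.

*Case (b).* Let $k=\lfloor\kappa r/(4h)\rfloor\ge\kappa r/(8h)$. Each point generated is within $kh\le\kappa r/4\le1/8$ of the initial $x$. Since $g$ is $2$-Lipschitz on $3\mathbb B$ and $g(x)<-\kappa r/2$, all these points lie in $K_g$.

For each of the $k$ steps, (11) holds with $\alpha=\eta=0$ and $\|x-y\|=h$. The total decrease is at least $kh^2/2\ge\kappa hr/16$, which gives (9).

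*Case (c).* By (5), $\langle v,u-x\rangle\le\kappa r/2-\kappa\|x-u\|^2$. Since $4h^2\le\kappa hr/2$,

$$\|x-hv-u\|^2\le(1-2\kappa h)\|x-u\|^2+\kappa hr+4h^2\le(1-\kappa h/2)r.$$

Lemma 4.2 gives (9).

The bound on $n$ follows from the update of $r$. A pass uses at most two calls of $\Pi$, one further projection onto $C$, and $2+\kappa r/(2h)$ evaluations. The values of $r$ sum to at most $512R^2/(\kappa h)$. Hence there are at most $2n+1024M^2R^2$ evaluations. □

For $\omega^2/288\le c\le4$, the function $g^c$ is a model. Indeed, $g^c(0)\le-\gamma$, and $g^c(x)\le0$ implies $\|x\|\le2$ and $d_C(x)\le4\kappa_0<\theta$. Let $u^c$ be its solution, and put

$$\sigma(c)=c-\|u^c\|^2=d_C(u^c)/\kappa_0.$$

We also set $u^0=0$ and $\sigma(0)=0$.

**Lemma 4.4.** *For $\omega^2/288\le c\le4$ and $x^*\in S_D\cap\mathbb B$,*

$$\|u^c-x^*\|^2+c\le\|x^*\|^2+5M\sigma(c).\tag{12}$$

*Step 1 uses only such values of $c$, and it stops after $O(\ln(1/\omega))$ repetitions.*

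*Proof.* Write $u=u^c$ and $\bar u=P_Cu$. Then $\|u-\bar u\|=\kappa_0\sigma(c)$ and $\|\bar u-x^*\|\le3$. Hence

$$0\le\langle A\bar u,\bar u-x^*\rangle\le\langle Au,u-x^*\rangle+4M\kappa_0\sigma(c).$$

Take $v$ from Lemma 4.1. It satisfies $\|v\|\le1+4\kappa_0\le5/4$, and (5) gives

$$\|v\|\langle Au,u-x^*\rangle=\langle v,x^*-u\rangle\le\kappa_0\big(\|x^*\|^2-c-\|u-x^*\|^2\big).$$

These two inequalities prove (12). In particular, $\sigma(4)\ge3/(5M)\ge2\omega$.

By (7), $\|u^c-u^{c'}\|^2\le|c-c'|$. This also holds for $c'=0$, because $\|u^c\|^2\le c$. Therefore

$$|\sigma(c)-\sigma(c')|\le|c-c'|+4\sqrt{|c-c'|}\le6\sqrt{|c-c'|}.\tag{13}$$

We claim that $\sigma(c_-)\le3\omega/4$ and $\sigma(c_+)\ge5\omega/4$ throughout Step 1. This is true initially. Whenever it holds, (13) gives $c_+-c_-\ge(\omega/12)^2$, so the next midpoint is at least $\omega^2/288$.

By Lemma 4.3, the tested number $c-\|p\|^2$ differs from $\sigma(c)$ by at most $4\zeta_0\le\omega/4$. Hence each update preserves the claim. The interval is halved at each update and is never shorter than $(\omega/12)^2$, which bounds the number of repetitions. □

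**Lemma 4.5.** *For $0\le j\le J$, the function $g_j$ is a model of curvature $\kappa_j$. Its solution $u_j$ satisfies*

$$\|p_j-u_j\|\le\zeta_j,\qquad\|u_j-p_i\|\le3\zeta_i\ \ (i\le j),\qquad\frac{\kappa_0\omega}4\le d_C(u_j)\le2\kappa_0\omega.\tag{14}$$

*Every call of $\operatorname{Solve}$ in Step 2 satisfies the hypothesis of Lemma 4.3.*

*Proof.* Suppose that $g_0,\dots,g_j$ are models, that $\|p_i-u_i\|\le\zeta_i$ for $i\le j$, and that $\|u_{i+1}-u_i\|\le\zeta_i$ for $i<j$. This holds for $j=0$. Summing a geometric series gives the second bound in (14).

The equation $g_j(u_j)=0$ reads

$$d_C(u_j)=\kappa_0(c-\|u_j\|^2)-\sum_{i<j}\kappa_i\|u_j-p_i\|^2.$$

Here $\big|\|u_j\|^2-\|p_0\|^2\big|\le12\zeta_0$, and the sum is at most $11\kappa_0\zeta_0^2\le\kappa_0\zeta_0$. Since $c-\|p_0\|^2\in[\omega/2,3\omega/2]$, the third bound in (14) follows.

Now let $j<J$ and $d=d_C(u_j)$. The quadratic part of $g_{j+1}$ has curvature $2\kappa_j=\kappa_{j+1}$ and centre in $2\mathbb B$, and $K_{g_{j+1}}\subset K_{g_j}$. The quadratic part of $g_j$ is Lipschitz on $2\mathbb B$ with constant $8\kappa_j\le1/4$. Hence

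$$g_{j+1}(P_Cu_j)\le-\tfrac34d+\kappa_j(d+\zeta_j)^2\le-\tfrac34d+\tfrac1{16}d+2\kappa_0\zeta_0^2\le-\tfrac12d\le-\gamma.$$

So $g_{j+1}$ is a model. By (7),

$$2\kappa_j\|u_{j+1}-u_j\|^2\le g_{j+1}(u_j)\le\kappa_j\zeta_j^2.$$

Thus $\|u_{j+1}-u_j\|\le\zeta_j$ and $\|p_j-u_{j+1}\|\le2\zeta_j$. Lemma 4.3 completes the induction. □

**Theorem 4.1.** *Suppose that Assumption 3.1 holds. Then Algorithm 3.2 evaluates $F$ only in $U$ and returns $z\in C$ with $\|z-x_0\|\le2\rho$ and*

$$\operatorname{res}(z)\le\theta\|Fz\|.$$

*Put $\lambda=\ln(1/\omega)$, so that $\lambda=\ln(4M)$ for the default $\omega$. The numbers of evaluations of $F$ and of projections onto $C$ are, respectively,*

$$O\Big(\frac{M\lambda^2}\theta+M^2\lambda\Big)\qquad\text{and}\qquad O\Big(\frac{M\lambda^2}\theta\ln\frac1{\theta\omega}\Big).$$

*Proof.* Write $u=u_J$ and $d=d_C(u)$. By (14), $d>0$. Put $\nu=(u-P_Cu)/d$. By Lemmas 2.1(ii) and 4.1, $Au=-\mu(\nu+s)$, where

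$$s=2\kappa_0u+2\sum_{i<J}\kappa_i(u-p_i),\qquad\mu=\|\nu+s\|^{-1}.$$

From (14), $\|s\|\le4\kappa_0+12\kappa_0\zeta_0\le\frac92\kappa_0\le\frac14$. Hence $\mu\le4/3$ and $\|Au+\mu\nu\|\le6\kappa_0$.

The vector $\xi=\mu(p_J-z)/d$ belongs to $N_C(z)$. By (2), $\zeta_J=\kappa_0^2\omega/8$. Lemma 2.1(i) and (14) give

$$\|\xi-\mu\nu\|\le\mu\zeta_J/d\le\kappa_0,\qquad\|z-u\|\le\zeta_J+d\le3\kappa_0\omega.\tag{15}$$

Consequently $\|Az-Au\|\le\kappa_0$, and $\|Az+\xi\|\le8\kappa_0\le\theta$. Multiplying by $\|Fz\|$ proves the residual bound. Also $\|z\|\le\|p_J\|\le2$.

By Lemmas 4.3 and 4.4, Step 1 makes $O(\lambda)$ calls of $\operatorname{Solve}$. Each has $O(M\lambda/\theta)$ passes and $O(M\lambda/\theta+M^2)$ evaluations.

In Step 2 we always have $R/\zeta=8$. Its passes and evaluations therefore number

$$O\Big(\sum_{j<J}\big(M/\kappa_{j+1}+M^2\zeta_j^2\big)\Big)=O(M/\theta).$$

Finally, $\ln(1/(\gamma\eta))=O(\ln(1/(\theta\omega)))$ in every call, because $h\ge2\omega$. □

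We now return to the setting of [19].

**Theorem 4.2.** *Let $F$ be quasi-monotone and $L$-Lipschitz on $H$, and let (A1) and (A4) hold. Let $m$ and $G$ be the infimum and supremum of $\|F\|$ on $C\cap(x_0+3\rho\mathbb B)$. Suppose that $m>0$, which is the case under (1). Put $M=\max\{1,2L\rho/m\}$.*

(i) *With $\theta=\min\{\varepsilon/G,1/(2M)\}$ and the default $\omega$, Algorithm 3.2 returns $z\in C$ with $\operatorname{res}(z)\le\varepsilon$ after*

$$O\Big(\Big(\frac{MG}\varepsilon+M^2\Big)\ln^2(4M)\Big)$$

*evaluations. For a fixed problem, it uses $O(\varepsilon^{-1})$ evaluations and $O(\varepsilon^{-1}\ln\varepsilon^{-1})$ projections as $\varepsilon\to0$.*

(ii) *If the algorithm is run with parameters $\theta_n\to0$ and $\omega_n\to0$, where $\theta_n\le1/(2M)$, then its outputs $z_n$ converge in norm to the point of $S_D$ nearest to $x_0$.*

*Proof.* The set $C\cap(x_0+3\rho\mathbb B)$ is weakly sequentially compact. Under (1), the infimum $m$ is therefore attained, and so it is positive.

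Let $\theta\le1/(2M)$. For $x\in U$,

$$\|Fx\|\ge\|F(P_Cx)\|-L\theta\rho\ge m/2.$$

Hence $A=P_{\mathbb B}(2F/m)$ on $U$, and this map is $(2L/m)$-Lipschitz. So Assumption 3.1 holds with $\Lambda=M/\rho$, and (i) follows from Theorem 4.1.

For (ii), normalize $x_0=0$ and $\rho=1$. We identify weak cluster points as in [12, 19]. Fix $y\in C$. The residual bound gives $\langle Az_n,y-z_n\rangle\ge-\theta_n\|y-z_n\|$. The points

$$y_n=y+\theta_n(1+\|y-z_n\|)Az_n$$

converge to $y$ and satisfy $\langle Fz_n,y_n-z_n\rangle>0$. Hence $\langle Fy_n,y_n-z_n\rangle\ge0$. It follows that every weak cluster point of $\{z_n\}$ lies in $S_D$.

Let $x^\dagger$ be the point of least norm in the closed convex set $S_D$. Then $\liminf\|z_n\|\ge\|x^\dagger\|$. Let $w_n$ be the solution of the model $g_0$ in the $n$th run. By (14) and (15), $\|w_n-z_n\|\le\omega_n$. By (12), (14) and $c\ge\|w_n\|^2$,

$$\|w_n-x^\dagger\|^2\le\|x^\dagger\|^2-\|w_n\|^2+10M\omega_n.$$

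The upper limit of the right side is at most zero, so $z_n\to x^\dagger$. □

## 5. Worst-Case Examples

In place of numerical tests, we compare Algorithm 3.2 with all deterministic methods. Let $H$ be infinite-dimensional, with $x_0=0$ and $\rho=1$. A method knows $C$, $M$ and $\theta$, may evaluate $F$ anywhere, and must return $z\in C$ with $\operatorname{res}(z)\le\theta\|Fz\|$.

Each example depends on hidden orthonormal vectors $e_1,\dots,e_T$ and has the following property. If $x\perp e_j$ for all $j\ge i$, then $Fx$ is determined by $x$ and $e_1,\dots,e_i$.

We use the resisting oracle argument of [13]. Suppose that a method makes at most $T-1$ queries. Pad them to exactly $T-1$, and regard the output as query $T$. Choose $e_i$ orthogonal to the first $i$ queries and to $e_1,\dots,e_{i-1}$. All answers are consistent with the resulting instance, and its output satisfies

$$\langle z,e_T\rangle=0.\tag{16}$$

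**Example 5.1.** We lift a standard chain for fixed point problems (compare [14]). Write $H=H_0\times\mathbb R$ and $C=H_0\times[0,\infty)$, and take $e_i\in H_0$. Put

$$F(x,t)=(Bx,1),\qquad Bx=\frac M2\Big(x-\frac{e_1}{\sqrt T}-\sum_{i<T}\langle x,e_i\rangle e_{i+1}\Big).$$

This operator is monotone and $M$-Lipschitz. Since $\|F\|\ge1$, its direction $P_{\mathbb B}\circ F$ is also $M$-Lipschitz. The unit vector $(T^{-1/2}\sum_ie_i,0)$ is a Minty solution.

If $z=(x,t)$ satisfies (16), then $\sum_i\langle Bx,e_i\rangle=-M/(2\sqrt T)$. Hence

$$\operatorname{res}(z)\ge\|Bx\|\ge M/(2T).\tag{17}$$

For $T\le M/(4\theta)$, this gives $\operatorname{res}(z)/\|Fz\|\ge2\theta/\sqrt{1+4\theta^2}>\theta$.

The operator also satisfies (1). So (17) with $M=1$ shows that the order $1/\varepsilon$ in Theorem 4.2 is optimal.

**Example 5.2.** For $\tau>0$, let

$$T=T(\tau)=\Big\lfloor\frac{\tau^2}{16\ln^2(2+\tau)}\Big\rfloor,$$

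and assume $T\ge1$. Then $2\sqrt T\ln T\le\tau$. Take $C=\mathbb B$ and write $x_i=\tau\langle x,e_i\rangle$. Define

$$\pi_i(x)=\min\Big\{\exp(-x_i),\Big(1-\sum_{j<i}\exp(-x_j)\Big)_+\Big\},\qquad F_\tau x=-\frac{\sum_i\pi_i(x)e_i}{\|\pi(x)\|}.$$

Since $\pi_1>0$, this is a well-defined field of unit vectors. If $x_i=0$, then $\pi_j(x)=0$ for all $j>i$, which gives the property needed for (16).

*Lipschitz continuity.* The map $\pi$ is continuous and has finitely many smooth pieces. On each piece there is $k\le T+1$ such that $\pi_i=\exp(-x_i)$ for $i<k$ and, if $k\le T$, $\pi_k=1-\sum_{i<k}\pi_i$ and $\pi_i=0$ for $i>k$.

Along any segment we thus have, almost everywhere, $\dot\pi_i=-\pi_i\dot x_i$ for $i<k$ and $\dot\pi_k=\sum_{i<k}\pi_i\dot x_i$. Hence $\|\dot\pi\|^2\le2\|\pi\|^2\sum_i\dot x_i^2$, and $F_\tau$ is $\sqrt2\tau$-Lipschitz.

*Quasi-monotonicity.* Write $\pi_i(x)=\alpha_i(x)\exp(-x_i)$ and $\Sigma(x)=\sum_i\pi_i(x)\le1$. The vectors $\alpha(x)$ have the form $(1,\dots,1,\beta,0,\dots,0)$ with $0\le\beta\le1$, so they are totally ordered. Moreover, $\Sigma(x)=1$ unless every $\alpha_i(x)$ equals $1$.

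Any two points can therefore be labelled so that $\alpha(x)\le\alpha(y)$ and $\Sigma(x)\ge\Sigma(y)$. Then

$$\Sigma(x)\ge\Sigma(y)\ge\sum_i\pi_i(x)\exp(x_i-y_i)\ge\Sigma(x)+\sum_i\pi_i(x)(x_i-y_i).$$

Thus $\langle F_\tau x,y-x\rangle\le0$, and $F_\tau$ is quasi-monotone. Lemma 2.3 gives a Minty solution in $\mathbb B$.

*Residual.* If $z\in\mathbb B$ satisfies (16), then $\Sigma(z)=1$, and so $\|\pi(z)\|\ge T^{-1/2}$. Also $z_i\le\ln(1/\pi_i)$ whenever $\pi_i>0$. The entropy bound gives $\sum_i\pi_iz_i\le\ln T$, and hence

$$\langle-F_\tau z,z\rangle\le\frac{\sqrt T\ln T}\tau\le\frac12.$$

The normal cone of $\mathbb B$ is $\{0\}$ in the interior and $\mathbb R_+z$ on the sphere. Therefore $\operatorname{res}(z)\ge\sqrt3/2>\theta$. For $\tau=M/2$, Assumption 3.1 holds.

**Example 5.3.** Let $H=H_0\times\mathbb R$, and construct $F_\tau$ on $H_0$ with $\tau=M/(4\theta)$. Put

$$C=\{(x,t):\|x\|\le1,\ t\ge0\},\qquad F(x,t)=(2\theta F_\tau x,1).$$

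The direction of $F$ is $M$-Lipschitz. If $x^*$ is a Minty solution in Example 5.2, then $(x^*,0)$ is one here. So (A1), (A3) and (A4) hold. Every feasible $z$ satisfying (16) has

$$\frac{\operatorname{res}(z)}{\|Fz\|}\ge\frac{\sqrt3\,\theta}{\sqrt{1+4\theta^2}}>\theta.$$

The three examples prove the following result.

**Theorem 5.1.** *Let $H$ be infinite-dimensional, $M\ge1$ and $0<\theta\le1/2$. Suppose that a deterministic method returns $z\in C$ with $\operatorname{res}(z)\le\theta\|Fz\|$ for every problem satisfying Assumption 3.1. In the worst case it makes at least*

$$\max\{\lfloor M/(4\theta)\rfloor,\ T(M/2)\}$$

*evaluations of $F$. If it succeeds on every problem satisfying only (A1), (A3) and (A4), then in the worst case it makes at least $T(M/(4\theta))$ evaluations.*

TABLE 1. Evaluations needed for relative residual $\theta$, up to constants and logarithmic factors

| Hypotheses | Upper bound | Lower bound |
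|---|---|---|
| (A1), (A3), (A4) | $(M/\theta)^2$, extragradient method [7] | $(M/\theta)^2$ |
| (A1)–(A4) | $M/\theta+M^2$, Algorithm 3.2 | $M/\theta+M^2$ |

## 6. Conclusion

Lipschitz quasi-monotone variational inequalities with a Minty solution, and with an operator bounded away from zero on bounded parts of the feasible set, can be solved at the rate $O(1/\varepsilon)$ that is optimal for monotone problems. For the relative residual, the deterministic dimension-free evaluation complexity is $M/\theta+M^2$, up to logarithmic factors in $M$. The acceleration requires quasi-monotonicity itself and cannot be derived from the Minty inequality alone.

Unlike the method of [19], ours needs bounds on the problem constants. For the absolute residual, we have proved optimality in $\varepsilon$ but not in $G/m$. The best dependence of the number of projections on $M$ also remains open.
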